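# The Communication Complexity of Strongly Convex Federated Learning in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Drift-correction methods such as FedCET converge linearly on heterogeneous data while sharing one vector per round. We ask how few bits any method can use. Consider $N$ clients, models of dimension $n$, and local losses with condition number $\kappa$. Up to subpolynomial factors, the answer is
$$n\big(N+\min\{n,\sqrt{N\kappa}\}\big).$$
The lower bound holds for every randomized interactive protocol, with arbitrary messages, unlimited local computation and free broadcasts from the server. It requires $N$ to exceed a constant, but no relation among $N$, $n$ and $\kappa$. Accelerated variance reduction is therefore nearly optimal down to dimension $\sqrt{N\kappa}$. Below that dimension the cost no longer grows polynomially with $\kappa$.

**Index Terms**—Federated Learning, Communication Complexity, Heterogeneous Data, Lower Bounds

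## I. Introduction

Federated learning trains a shared model while the data stay with the clients [1]. Its main cost is communication. Local training reduces this cost but causes client drift on heterogeneous data. SCAFFOLD [2] and FedLin [3] remove the drift by exchanging a correction variable. Liu and Wang [4] showed with FedCET that one vector per round suffices for linear convergence.

Other methods improve the dependence on $\kappa$. ProxSkip [5] needs $\tilde O(\sqrt\kappa)$ rounds. Accelerated client sampling [6] or compression [7], [8] needs $\tilde O(N+\sqrt{N\kappa})$ vectors in total. The last rate is optimal for gradient and proximal oracles in high dimension [9], and for linear-span methods with independent unbiased compressors [8]. Matrix-vector lower bounds for linear systems are also known [10]. These results do not cover a client that sends an arbitrary function of its data.

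Much less is known for unrestricted protocols. Tsitsiklis and Luo [11] proved an $\Omega(n\log(1/\varepsilon))$ bound for two parties. Alistarh and Korhonen [12] obtained a factor $N$ for point-to-point links and left the dependence on $\kappa$ open. Arjevani and Shamir [13] asked for multi-round lower bounds without structural assumptions. For regression, [14] and [15] give $\Omega(n^2)$ bounds without identifying the condition number at which this cost begins.

In this paper we determine the joint dependence on $N$, $n$ and $\kappa$. The difficult range is $n\approx\sqrt{N\kappa}$. There a protocol can afford to publish nearly as many rows as the data matrix has, so arguments that treat the published directions as a negligible part of a very large space do not apply. We show that $n^{2-o(1)}$ bits are needed already when $\kappa=n^2/N$.

The proof exhibits a polynomial that correlates with the solution but not with any short transcript. This is the generalized discrepancy method [16]. We also use the density-restoring partitions of [17], auxiliary real-valued messages as in [18], and the idea of hiding a group element in a product, as in [19]. The new ingredients are a mixing lemma for unitary matrices, a spectral estimate that gains the factor $N$, and an analytic argument that cancels the effect of the published rows.

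## II. Preliminaries

### A. Notations

The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the Schatten norms are $\|\cdot\|_p$. We write $X^*$ for the adjoint and $\Pi_S$ for the projection onto $S$. The $l$th exterior power is $\Lambda^lX$, and $e_l(X)=\operatorname{tr}\Lambda^lX$. A *balanced reflection* is a Hermitian matrix with square $I$ and trace zero. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(m^{-C})$ for every fixed $C$. The size parameter $m$ is defined in Section III-B.

### B. Problem Settings

The clients minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^n$. Only client $i$ knows $f_i$.

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** Each $f_i$ satisfies $\|\nabla f_i(0)\|\le1$.

After rescaling, $\mu=1$ and $L=\kappa$.

A protocol has a public random string. At each step, this string and the bits sent so far select a client. That client sends one bit, which may be any measurable function of its loss and the public information. All bits are visible to everyone, so messages from the server are free. Finally the server outputs $\hat x$.

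Let $\mathsf B$ be the least worst-case number of bits that guarantees $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$ on every input. Put
$$M=\min\{n,\sqrt{N\kappa}\}.$$

We use the following standard facts.

- **(F1)** Consider a deterministic $B$-bit protocol with independent inputs. Given the transcript, the inputs remain independent, and input $i$ is conditioned on a set of prior measure $e^{-\Delta_i}$. Since there are at most $2^B$ transcripts, $\sum_i\Delta_i\le B\ln2+t$ with probability at least $1-e^{-t}$.
- **(F2)** A 1-Lipschitz function of a Haar matrix in $U(m)$, or of a matrix with independent $\mathcal{CN}(0,1/m)$ entries, deviates from its mean by $t$ with probability at most $2e^{-cmt^2}$ [20].
- **(F3)** Let $X_i$ be independent centered Hermitian $m\times m$ matrices with $\|X_i\|=O(\delta)$ and $\|\sum\mathbb EX_i^2\|=O(\delta)$, where $\delta\le 1/\log^2m$. Then $\|\sum X_i\|\le\sqrt\delta\log m$ w.o.p. [21].
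- **(F4)** If independent vectors in $\mathbb R^D$ have densities at most $w_i^{-D/2}$, their sum has density at most $(\sum w_i/e)^{-D/2}$ [22].
- **(F5)** Let $\pi\propto e^{-V}$ on a convex body in $\mathbb R^n$, with $V$ convex. Every half-space containing the centroid has mass at least $1/e$ [23], and $\mathbb E_\pi V\le\min V+n$ [24].

## III. Main Results

### A. Algorithm Description

The first algorithm is Point-SAGA [6] with rounding. The second is a center-of-gravity method with a separate model for each group of clients. Related decomposable cutting-plane methods appear in [15].

**Algorithm 1.** Start from $x=0$ and $g_1=\dots=g_N=0$. Let $\gamma=(N\kappa)^{-1/2}$, and repeat:

1. Draw a uniform client $j$, and set $z=x+\gamma(g_j-\frac1N\sum_ig_i)$.
2. Client $j$ minimizes $f_j(y)+\|y-z\|^2/(2\gamma)$ and sends the rounded minimizer $x^+$.
3. Set $x=x^+$ and $g_j=(z-x^+)/\gamma$.

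**Algorithm 2.** Normalize $f_i(0)=0$. Split the clients into $\min\{N,n\}$ groups of nearly equal size, and let $F_g$ be the sum of the losses in group $g$. The model $\ell_g$ is the maximum of the reported tangent planes of $F_g$ on the ball of radius 2. Each report is accurate to $T/4$ on this ball, and each plane is lowered by $T/4$. Start with $T=N$ and the planes at $0$, and repeat:

1. Let $x$ be the centroid of $\pi\propto\exp(-\sum_g\ell_g/T)$, and let $\rho_g=\mathbb E_\pi\ell_g-\ell_g(x)$. Every client reports $f_i(x)$.
2. If some group reports $F_g(x)\ge\ell_g(x)+10\rho_g+2T$, one such group sends its gradients and its plane is added.
3. Otherwise, output $x$ if $28n\kappa T\le N\varepsilon^2$, and halve $T$ if not.

**Theorem 1.** For all $N,n,\kappa\ge1$ and $0<\varepsilon\le1$,
$$\mathsf B=O\big(n(N+M)\log^3(2nN\kappa/\varepsilon)\big).$$

*Proof.* See Appendix A.

### B. Complexity Analysis

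Fix $\eta\in(0,1)$. From now on, constants may depend on $\eta$. We aim to refute the following hypothesis for large $n$:
$$M>Nn^\eta,\qquad \varepsilon\le1/4,\qquad \mathsf B\le n^{1-\eta}M.\tag{1}$$

Put $a=\eta/20$. Let $J=J(a)$ be the constant of Lemma 3, and assume $N\ge2J$. Choose the largest integer $r$ such that $d=(N-J)r$ and $m=2d$ satisfy $2(J+1)m\le n$. Then $m=\Theta(n)$. Define
$$k=\lfloor M/(Nn^{10a})\rfloor,\quad\delta=m^{-a},\quad K=\lceil km^{-5a}\rceil,\quad s_0=C_0Nkm^{-8a},$$
where $C_0$ is a large constant. We have $k=\Omega(m^{10a})$, $Nk=O(m^{1-10a})$ and $s_0=O(m^{1-18a})$.

The hard inputs are independent. Client $j\le J$ holds a Haar matrix $U_j\in U(m)$. Each other client holds an $r\times m$ block $G_i$ of a $d\times m$ matrix $G$ with independent $\mathcal{CN}(0,1/m)$ entries.

Fix a projection $P_0$ of rank $d$ and a unit vector $b$. Let $P$ project onto the range of $G^*$, and define
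$$P'=(U_J\cdots U_1)^*P_0(U_J\cdots U_1),\qquad R=2P-I,\qquad R'=2P'-I,$$
$$\mathcal L=k^{-2}I+P+P',\qquad v=(P\mathcal L^{-1}-\mathcal L^{-1}P)b.$$
Thus $R$ and $R'$ are independent, uniformly distributed balanced reflections.

**Lemma 1.** Under (1), some deterministic protocol with at most $Nmk\,m^{-9a}$ bits outputs $\hat v$ such that $\|\hat v\|\le2k^2$ always, and $\|\hat v-v\|\le m^{-10}$ w.o.p.

*Proof.* Let $\lambda=k^{-2}$. On $(x_0,\dots,x_J)\in(\mathbb C^m)^{J+1}\subset\mathbb R^n$, give client $j\le J$ the form $\|x_j-U_jx_{j-1}\|^2$. Give client $J$ also $\|P_0x_J\|^2$. Give each other client $\|G_ix_0\|^2$, replaced by zero if $\|G_i\|>2$.

The matrices $H_i$ of these forms have norm at most 4. Hence the Hessians $I+NH_i/\lambda$ satisfy Assumption 1, because $1+4Nk^2\le\kappa$. One run of the optimization protocol therefore solves a system in $\mathcal H=\lambda I+\sum H_i$ to relative residual $1/4$, with probability at least $2/3$.

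W.o.p. the singular values of $G$ lie in $[1/4,2]$. Then a public vector can be multiplied by $\mathcal H$, $P'$ or $P$, to any inverse-polynomial accuracy, with $O(Nm\log^2m)$ bits. For $P$, use a polynomial in $G^*G$ of degree $O(\log m)$.

Rerun the solver on the current residual, and accept a correction only if it halves the residual. After $\log^2m$ runs, this applies $\mathcal H^{-1}$ to any inverse-polynomial accuracy w.o.p.

The Schur complement of $\mathcal H$ on $x_0$ is within constant factors of $\mathcal L$. For the upper bound, take $x_j=U_jx_{j-1}$. For the lower bound, use $\|P'x_0\|\le\|P_0x_J\|+\sum_j\|x_j-U_jx_{j-1}\|$. So $O(\log m)$ preconditioned Richardson steps apply $\mathcal L^{-1}$. These steps contract a norm within a polynomial factor of the Euclidean norm, so $O(\log m)$ bits per coordinate suffice.

The total is $(\mathsf B+Nm)\log^{O(1)}m$ bits, which meets the stated bound. Project the output onto the ball of radius $2k^2$, and fix a good random string. ∎

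We now define the test polynomial. Let $t$ have density proportional to $(1-t^2)^d$ on $(-1,1)$. For $l\le d/2$, put
$$\psi_l(R,R')=\mathbb E_t\big[(1-t^2)^{-l}e_l\big((R+tI)R'\big)\big].$$
Define the matrix $\nabla\psi_l$ by
$$\tfrac{d}{d\tau}\psi_l(e^{\tau Z}Re^{-\tau Z},R')\big|_{\tau=0}=\operatorname{tr}(Z\nabla\psi_l).$$

Let $S$ be a subspace of dimension $s\le d/2$, and let $\Theta$ be a balanced reflection on $S$. We write $\langle\cdot\rangle$ for the average over $R'=\Theta\oplus R_\perp$, where $R_\perp$ is a uniform balanced reflection on $S^\perp$.

**Lemma 2.**

(a) $\mathbb E\psi_l^2\le16$ and $\mathbb E\|\nabla\psi_k\,b\|^2\le32k$.

(b) $|\mathbb E\,v^*\nabla\psi_k\,b|\ge c/k^2$.

(c) Let $g$ be invertible, and let $X_g$ be the compression of $gRg^{-1}$ to $S$. Then $\langle\psi_l(gRg^{-1},R')\rangle$ is the coefficient of $\zeta^l$ in
$$Q_g(\zeta)=\mathbb E_{t,u}\det\Big(I+\zeta\,\frac{(X_g+tI)(\Theta-\mathrm iuI)}{1-t^2}\Big).\tag{2}$$
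Here $u$ is independent of $t$, with density proportional to $(1+u^2)^{-(d-s/2)-1}$ on $\mathbb R$.

*Proof.* See Appendix B.

The next lemma says that the protocol knows essentially nothing about $R'$ outside one small subspace.

**Lemma 3.** There is $J=J(a)$ with the following property. After the protocol of Lemma 1, one can reveal more information about $U_1,\dots,U_J$ so that, w.o.p.:

- the information determines an $R'$-invariant subspace $S$ with $\dim S\le s_0$, and the restriction $\Theta=R'|_S$, which is balanced;
- every polynomial $p$ of degree at most $m^{1-3a}$ in the entries of $R'$ satisfies
$$\big|\mathbb E[p\mid\text{transcript and revealed information}]-\langle p\rangle\big|\le m^{-10}\langle|p|\rangle.\tag{3}$$

*Proof.* See Appendix C.

Let $X=X_I$ be the compression of $R$ to this subspace. The dimension of $S$ can be much larger than $k$. The factor $N$ is gained by showing that far fewer directions matter.

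**Lemma 4.** For a constant $c>0$, w.o.p. $X\Theta X$ has $O(K)$ singular values above $1-c$.

*Proof.* See Appendix D.

**Lemma 5.** Suppose that the conclusion of Lemma 4 holds and that the coefficients of $Q_I$ have modulus at most $e^{\log^2m}$. Then every unit vector $w$ satisfies
$$|\langle w^*\nabla\psi_k\,b\rangle|\le\exp\big(-k/(3\log m)\big).$$

*Proof.* See Appendix E.

**Theorem 2.** For every $\eta>0$ there are $N_0$ and $c>0$ such that, for all $N\ge N_0$, $n\ge1$, $\kappa\ge1$ and $0<\varepsilon\le N^{-2}$,
$$\mathsf B\ge c\,n^{1-\eta}\big(N+\min\{n,\sqrt{N\kappa}\}\big).$$
The bound holds even for quadratic losses.

*Proof.* We first show $\mathsf B\ge Nn$. Take $f_i=\frac12\|x\|^2-b_i^\top x$, with the $b_i$ independent and uniform in the unit ball. By (F1), with probability $0.9$ some client's set has measure at least $(2^{-\mathsf B}/10)^{1/N}$. Given the other inputs, success confines that client's $b_i$ to a ball of radius $N\varepsilon\le1/N$. Thus
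$$2/3\le0.1+N^{-n}(10\cdot2^{\mathsf B})^{1/N}.$$
For $N\ge16$ this gives $\mathsf B\ge Nn$. That proves the theorem if $n$ is bounded or $M\le Nn^\eta$.

It remains to refute (1). Put $h=\hat v^*\nabla\psi_k\,b$. Lemmas 1 and 2 give
$$\mathbb E|h|^2\le m^6,\qquad|\mathbb Eh|\ge c'm^{-2}.\tag{4}$$

Let $\mathcal F$ be generated by the transcript, the information of Lemma 3, and $G$. By (F1), inequality (3) also holds conditionally on $\mathcal F$. Applying it to $|p|^2$ gives $\langle|p|^2\rangle\le2\,\mathbb E[|p|^2\mid\mathcal F]$ for $p=h$ and for $p=\psi_l$ with $l\le s_0$.

By Lemma 2(a) and Markov's inequality, the coefficients $\langle\psi_l\rangle$ of $Q_I$ are at most $e^{\log^2m}$ w.o.p. So the hypotheses of Lemma 5 hold on an $\mathcal F$-measurable event of overwhelming probability. On that event,
$$|\mathbb E[h\mid\mathcal F]|\le2k^2e^{-k/(3\log m)}+2m^{-10}\,\mathbb E[|h|^2\mid\mathcal F]^{1/2}.$$
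Apply the Cauchy–Schwarz inequality on the complement. We obtain $|\mathbb Eh|=O(m^{-7})$, which contradicts (4). ∎

**Corollary 1.** Let $n,N\to\infty$, with $\varepsilon\le N^{-2}$ and with $N$, $\kappa$ and $1/\varepsilon$ bounded by polynomials in $n$. Then
$$\mathsf B=n^{\pm o(1)}\cdot\begin{cases}Nn,&\kappa\le N\text{ or }n\le N,\\ n\sqrt{N\kappa},&N\le\kappa\le n^2/N,\\ n^2,&N\le n\text{ and }\kappa\ge n^2/N.\end{cases}$$

**Remark 1.** Theorem 2 covers finite-bit implementations of FedCET, with any number of local steps. It also covers biased or correlated compression, second-order messages and adaptive client selection. It applies to point-to-point networks, which the broadcast model can simulate.

**Remark 2.** The lower bound loses $n^\eta$ and requires $N\ge N_0(\eta)$. It does not determine the dependence on $\log(1/\varepsilon)$. Theorem 1 counts bits only and makes no claim about running time.

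## IV. Numerical Evaluations

The table evaluates the bounds for $N=\sqrt n$, omitting subpolynomial factors. It reports formulas, not experiments. The full-participation column assumes that every client sends a vector in each of $\sqrt\kappa$ rounds.

| $\kappa$ | Order of the bound in [12] | Full participation | Algorithm 1 | $\mathsf B$ |
|---|---|---|---|---|
| $n^{1/2}$ | $n^{3/2}$ | $n^{7/4}$ | $n^{3/2}$ | $n^{3/2}$ |
| $n$ | $n^{3/2}$ | $n^{2}$ | $n^{7/4}$ | $n^{7/4}$ |
| $n^{3/2}$ | $n^{3/2}$ | $n^{9/4}$ | $n^{2}$ | $n^{2}$ |
| $n^{5/2}$ | $n^{3/2}$ | $n^{11/4}$ | $n^{5/2}$ | $n^{2}$ |

## V. Conclusions

We determined the number of bits needed for strongly convex federated learning, up to subpolynomial factors, across dimensions and condition numbers. The cost passes from $Nn$ through $n\sqrt{N\kappa}$ to $n^2$. Neither local computation nor a different message format improves these orders. Removing the factor $n^{o(1)}$ remains open.

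## Appendix A: Proof of Theorem 1

*Algorithm 1.* Let $x^\star$ minimize $f$, and put $g_i^\star=\nabla f_i(x^\star)$. Define
$$\Psi=(1+\gamma)\|x-x^\star\|^2+(\gamma^2+\gamma/\kappa)\sum_i\|g_i-g_i^\star\|^2.$$
Without rounding, the new table entry is $g_j^+=\nabla f_j(x^+)$. Strong convexity and cocoercivity give
$$(1+\gamma)\|x^+-x^\star\|^2+(\gamma^2+\gamma/\kappa)\|g_j^+-g_j^\star\|^2\le\|z-x^\star-\gamma g_j^\star\|^2.$$
The right side has mean at most $\|x-x^\star\|^2+\frac{\gamma^2}N\sum_i\|g_i-g_i^\star\|^2$. Hence, from any state,
$$\mathbb E\Psi^+\le\big(1-1/(N+\sqrt{N\kappa})\big)\Psi.$$

Since $\sqrt\Psi$ is a norm of the error, rounding adds only a small term to $\sqrt{\mathbb E\Psi}$ at each step. Precision polynomial in $\varepsilon/(N\kappa)$ suffices. Abort if an iterate exceeds a sufficiently large polynomial bound; by Markov's inequality this has small probability. The cost is $O(n(N+\sqrt{N\kappa})\log^2(2nN\kappa/\varepsilon))$ bits.

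*Algorithm 2.* Write $F=\sum F_g$, $F^\star=\min F$ and $\ell=\sum\ell_g\le F$.

Suppose that step 2 adds a plane for group $g$. Let $A$ be an affine support of $\ell_g$ at $x$. The function $\ell_g-A$ is nonnegative with mean $\rho_g$, so it is at most $10\rho_g$ on mass $0.9$. By (F5), the new plane exceeds $A$ by at least $10\rho_g+T$ on mass $1/e$. Thus $\ell$ rises by at least $T$ on mass $1/4$, and $\int e^{-\ell/T}$ falls by a constant factor.

Suppose instead that no plane is added. By (F5), $\sum\rho_g\le nT$ and $\ell(x)\le\min\ell+nT$. Therefore $F(x)-\min\ell\le14nT$. This justifies the stopping rule, and shows that every phase starts with $\min\ell\ge F^\star-28nT$.

On the other hand, $\ell\le F^\star+T$ on the ball of radius $\sqrt{T/(N\kappa)}$ around $x^\star$. Comparing volumes, each phase has $O(n\log(2nN\kappa/\varepsilon))$ steps. There are $O(\log(2nN\kappa/\varepsilon))$ phases, and each step sends $O(N+n)$ numbers of logarithmic length. Running the cheaper algorithm proves the theorem. ∎

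## Appendix B: Proof of Lemma 2

Put $H_l=\mathbb E_t(1-t^2)^{-l}\Lambda^l(R+tI)$, so that $\psi_l=\operatorname{tr}(H_l\Lambda^lR')$. In an eigenbasis of $R$, the matrix $H_l$ is diagonal. By the Beta integral, its entry at a set with $i$ positive and $j$ negative indices is proportional to $(-1)^j(d-i)!\,(d-j)!$. These entries sum to zero over all ways of adding one index to a set of size $l-1$.

Thus $H_l$ lies in the kernel of the contraction $\operatorname{End}(\Lambda^l)\to\operatorname{End}(\Lambda^{l-1})$. This kernel is the irreducible representation of $U(m)$ with signature $(1^l,0,\dots,0,(-1)^l)$ [25]. We draw two consequences.

- The value $\operatorname{tr}(H_l\Lambda^l(Z+yI))$ does not depend on the scalar $y$.
- The $\psi_l$ are mutually orthogonal. Under conjugation of $R$, they are eigenfunctions of the Laplacian of $U(m)$ with eigenvalue $-\mathcal C_l$, where $\mathcal C_l=2l(m+1-l)$.

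*(a)* Let $\xi_1,\dots,\xi_d$ be the eigenvalues of the compression of $R'$ to the range of $P$. They have density proportional to $\prod_{i<j}(\xi_i-\xi_j)^2$ on $[-1,1]^d$ [26]. Decomposing $R$ and $R'$ into $2\times2$ blocks gives
$$\det\Big(I+\zeta\frac{(R+tI)R'}{1-t^2}\Big)=\prod_i\Big(1+\frac{2\zeta\xi_i+\zeta^2}{1-t^2}\Big).$$
So $\psi_l$ equals $2^l\,\mathbb E(1-t^2)^{-l}\,e_l(\xi)$ plus lower elementary symmetric polynomials.

Let $p_j$ be the orthonormal Legendre polynomials. Their recurrence coefficients are $a_j=j/\sqrt{4j^2-1}\ge1/2$. Define
$$\phi_l=\frac{\det[p_j(\xi_i)]_{j\in\{0,\dots,d\}\setminus\{d-l\}}}{\det[p_j(\xi_i)]_{j<d}}.$$
By Andréief's identity, the $\phi_l$ are orthonormal. Expanding a Vandermonde determinant shows that $\prod_i(y-\xi_i)$ is proportional to $\sum_l(-1)^l\phi_l\,p_{d-l}(y)$. Hence $\phi_l$ equals $e_l(\xi)/\prod_{j=d-l+1}^da_j$ plus lower elementary symmetric polynomials.

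Uniqueness of Gram–Schmidt orthogonalization now gives
$$\psi_l=c_l\phi_l,\qquad c_l=\prod_{j=d-l+1}^d2a_j\Big(1+\frac1{2j}\Big)\in[1,4].$$
Integration by parts and unitary invariance give $\mathbb E\|\nabla\psi_k\,b\|^2=\mathcal C_kc_k^2/m\le32k$.

*(b)* Let $\Phi=\log\det\mathcal L$. Its gradient under conjugation of $R$ is $P\mathcal L^{-1}-\mathcal L^{-1}P$. As in (a),
$$\mathbb E\,v^*\nabla\psi_k\,b=(\mathcal C_k/m)\,\mathbb E[\Phi\psi_k].$$
The block decomposition gives $\Phi=\sum_i\log(z-\xi_i)+\text{const}$, where $z=2(1+k^{-2})^2-1$. Let $\mathcal J$ be the Jacobi matrix of the $p_j$. By Andréief's identity,
$$|\mathbb E\,\Phi\phi_k|=\Big|\int_{-1}^1\log(z-\xi)\,p_{d-k}p_d\,d\xi\Big|=\int_z^\infty(y-\mathcal J)^{-1}_{d-k,d}\,dy.$$

All terms of the Neumann series of the resolvent are nonnegative. Keep only the walks within $\{d-k,\dots,d\}$, and replace each $a_j$ by $1/2$. This bounds the integrand below by $2/\mathsf U_{k+1}(y)$, where $\mathsf U$ is the Chebyshev polynomial of the second kind. On $[z,z+k^{-2}]$ this is $\Omega(1/k)$. The integral is therefore $\Omega(k^{-3})$, and $\mathcal C_k/m\ge k$.

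*(c)* Put $d'=d-s/2$. By Schur's lemma, $\mathbb E\Lambda^jR_\perp$ is a scalar. It vanishes for odd $j$, and for $j=2h$ it equals $(-1)^h\binom{d'}h/\binom{2d'}{2h}$. The Beta integral shows that these scalars are $\mathbb E(\mathrm iu)^j$. Hence
$$\langle\Lambda^lR'\rangle=\mathbb E_u\Lambda^l(\Theta\oplus\mathrm iuI).$$
By the first consequence above, which is preserved under conjugation by $g$, we may subtract $\mathrm iuI$. The resulting matrix is supported on $S$, which gives (2). ∎

## Appendix C: Proof of Lemma 3

**Step 1: Revealing subspaces.** We maintain subspaces $S_0,\dots,S_J$ such that $U_j$ is known on $S_{j-1}$ and maps it onto $S_j$. We also keep $S_J$ invariant under $2P_0-I$, with balanced restriction. Initially all these subspaces are zero.

The remaining maps $O_j:S_{j-1}^\perp\to S_j^\perp$ are independent. Each is Haar conditioned on a set of some measure $\omega_j$.

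Call $O_j$ *dense* if the following holds for every subspace $F\ne0$. Every event determined by $O_j|_F$ with Haar measure at most $e^{-10\delta m\dim F}$ has probability less than $e^{-\delta m}$.

While some $O_j$ is not dense, choose a violating subspace $F$ and event $\Omega$, and reveal whether $\Omega$ occurs. If it does, proceed as follows.

1. Reveal $O_j|_F$, and follow its image through $O_{j+1},\dots,O_J$.
2. Enclose the result in a balanced $P_0$-invariant subspace of dimension $2\dim F$.
3. Reveal the preimages of that subspace through $O_J,\dots,O_1$.

Each individual revelation concerns one matrix, so independence is preserved.

Revealing a restriction does not increase the expectation of $1/\omega_j$. Revealing $O_j|_F$ once $\Omega$ is known to occur multiplies that expectation by at most the Haar measure of $\Omega$.

Let $D_0$ be the sum of $\dim F$ over the events that occurred. Put $\theta=1/(\delta m)$, and let $p\ge e^{-\delta m}$ be the probability of $\Omega$. By Jensen's inequality, one iteration multiplies $e^{D_0}\prod_j\omega_j^{-\theta}$ in expectation by at most
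$$(1-p)^{1-\theta}+p^{1-\theta}e^{-9\dim F}\le1.$$
So this quantity is a supermartingale. Stop and declare failure if $2D_0$ exceeds $s_0$. By (F1), failure is avoided w.o.p. The process ends almost surely because $p\ge e^{-\delta m}$.

Take $S=S_0$. After choosing bases, the $O_j$ are independent dense elements of $U(m')$, where $m'=m-\dim S$.

**Step 2: Approximation by a typical matrix.** Let $O$ be dense, let $\Gamma\succeq0$, and let $\mathcal G$ have Haar measure at least $1/2$. We claim that, except with probability $O(e^{-\delta m}\log m)$, there is $\tilde O\in\mathcal G$ such that $D=O-\tilde O$ satisfies
$$\operatorname{tr}(D\Gamma D^*)\le m^{-a/2}\operatorname{tr}\Gamma.\tag{5}$$

Let $F_0=0$. Let $F_i$ be spanned by the top $m_i=2^{i-1}$ eigenvectors of $\Gamma$, as long as $m_i\le m'/2$. End the flag with the whole space. Let $p_i(O)$ be the Haar probability of $\mathcal G$ given $O|_{F_i}$.

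We successively multiply $O$ on the left by unitaries $W_i$ that depend only on $O|_{F_i}$. The matrix $W_i$ fixes the current image of $F_{i-1}$ pointwise and achieves $p_i\ge2^{-i-1}$.

If $p_{i-1}\ge2^{-i}$, the target set has measure at least $2^{-i-1}\ge1/(8m)$ in the current fiber. That fiber is isometric to a unitary group of dimension at least $m'/2$. By (F2), a suitable $W_i$ with $\|W_i-I\|_F=O(\sqrt{\delta m_i})$ exists outside an event of Haar measure $e^{-10\delta mm_i}$. This event is determined by $O|_{F_i}$, so by density it has probability less than $e^{-\delta m}$.

The final matrix $\tilde O$ lies in $\mathcal G$, and $\|D\Pi_{F_i}\|_F^2=O(\delta m_i)$ for every $i$. The eigenvalues of $\Gamma$ on $F_i\ominus F_{i-1}$ are $O(\operatorname{tr}\Gamma/m_i)$. Summing over $i$ gives $\operatorname{tr}(D\Gamma D^*)=O(\delta\log m)\operatorname{tr}\Gamma$, which proves (5).

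**Step 3: Contraction of representations.** Let $\rho$ be an irreducible representation of $U(m')$ whose signature has $\ell_1$ norm $l$, where $1\le l\le m^{1-2a}$. It occurs in a tensor product $O^{[l]}$ of $l$ factors, each equal to $O$ or $\bar O$.

Its dimension satisfies
$$d_\rho\ge(m/5l)^l\ge m^{al}.$$
To see this, restrict $\rho$ to two diagonal blocks of half size, carrying the positive and negative parts of the signature. Then count tableaux with distinct entries.

Put $J_0=\lceil80/a^2\rceil$ and $T_j=\mathbb EO_j^{[l]}$. Fix unit vectors $\alpha,\beta_0$ in one copy of $\rho$. Put $\alpha_j=(T_{J_0}\cdots T_{j+1})^*\alpha$ and $\Gamma_0=I$. We construct $\beta_j$ and $\Gamma_j$ as functions of $O_1,\dots,O_j$.

Given the preceding matrices, consider the operators $E$ that act by matrix units on fewer than $al/10$ tensor factors and by the identity on the others. There are at most $2^lm^{al/5}$ of them. By Schur orthogonality, each function $\alpha_j^*\tilde O^{[l]}E\beta_{j-1}$ of a Haar matrix $\tilde O$ has $L^2$ norm at most $d_\rho^{-1/2}\|\beta_{j-1}\|$. Let $\mathcal G$ be the set where the sum of their moduli is at most twice its mean.

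Apply Step 2 with this set and $\Gamma_{j-1}$, writing $O_j=\tilde O_j+D_j$. Expand $O_j^{[l]}\beta_{j-1}$, and let $\beta_j$ be the sum of the terms with at least $al/10$ factors $D_j$ or $\bar D_j$. Define
$$\Gamma_j=\tilde O_j\Gamma_{j-1}\tilde O_j^*+m^{a/2}D_j\Gamma_{j-1}D_j^*.$$
If Step 2 fails, set $\beta_j=0$ and $\Gamma_j=0$.

We have $\|\beta_j\|\le3^{lj}$. The entries of $\tilde O_j^*D_j$ have modulus at most 2, so the choice of $\mathcal G$ controls the discarded terms:
$$|\mathbb E\alpha_{j-1}^*\beta_{j-1}-\mathbb E\alpha_j^*\beta_j|\le C^lm^{-3al/10}.$$

By (5), $\operatorname{tr}\Gamma_{J_0}\le2^{J_0}m$. Consider a product with one factor $\tilde O_j$ or $D_j$ from each layer, $h$ of which are $D_j$'s. By the definition of $\Gamma_{J_0}$, its squared norm is at most $2^{J_0}m^{1-ah/2}$. Each term of $\beta_{J_0}$ is a tensor product of $l$ such products or their conjugates, applied to $\beta_0$. It has at least $alJ_0/10$ factors $D_j$ in total. Hence $\|\beta_{J_0}\|\le m^{-l}$.

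Telescoping gives $\|\mathbb E\rho(O_{J_0}\cdots O_1)\|\le m^{-al/4}$. With $J=J_0\lceil60/a\rceil$, independence gives
$$\|\mathbb E\rho(O_J\cdots O_1)\|\le m^{-15l}.$$

**Step 4: Conclusion.** The polynomial $p$ has degree at most $2m^{1-3a}$ in $O_J\cdots O_1$ and its conjugate. Its Fourier coefficients have operator norm at most $\langle|p|\rangle$. The representations of degree $l$ satisfy $\sum d_\rho^2\le m^{3l}$. The left side of (3) is therefore at most $\sum_{l\ge1}m^{-12l}\langle|p|\rangle$. ∎

## Appendix D: Proof of Lemma 4

If $N-J<m^a$, then $\dim S\le K$ and there is nothing to prove. So assume $r\le\delta m$.

**Step 1: Revealing rows.** Let $c_1>0$ be a small absolute constant, chosen in Step 4. Take a $c_1$-net of the unit sphere of $\mathbb C^d$. Let $\mathcal N_i$ consist of the $i$th blocks of its vectors, together with a $1/10$-net of the unit sphere of $\mathbb C^r$.

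We partition client $i$'s set from (F1). Go through the subspaces $Y$ spanned by subsets of $\mathcal N_i$, in order of decreasing dimension. Let $\varphi_Y$ be the Gaussian probability of the still unlabeled set, given $\Pi_YG_i$. Assign the label $Y$ to the unlabeled inputs for which
$$\varphi_Y>\exp(\delta m\dim Y-\Delta_i-\log^2m).$$
Inputs that are never labeled have conditional probability at most $e^{-\log^2m}$. Reveal the label $Y_i$ and the rows $\Pi_{Y_i}G_i$.

Since $\varphi_Y\le1$, the block subspace $Y=\bigoplus_iY_i$ has dimension at most $s_0$ w.o.p. Larger subspaces were processed earlier, so the ratio $\varphi_{Y_i+\mathbb Cy}/\varphi_{Y_i}$ is at most $e^{\delta m}$. This gives the following property.

**(D)** Let $y\in\mathcal N_i\setminus Y_i$, and let $\hat y$ be the unit vector along $y-\Pi_{Y_i}y$. Then $G_i^*\hat y$ has conditional density at most $e^{\delta m}$ relative to its Gaussian law.

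Let $\mathbb E'$ condition on the transcript and everything revealed, including the information of Lemma 3. Under this conditioning the $G_i$ are independent, and $S$ and $Z=G^*\Pi_Y$ are fixed.

**Step 2: Typical inputs.** W.o.p. the singular values of $G$ lie in $[1/4,2]$, and $\|G_iG_i^*-I\|=O(\sqrt\delta)$ for all $i$. By the Marchenko–Pastur moments and (F2), the four matrices
$$GG^*-I,\qquad(GG^*)^2-\tfrac32I,\qquad(GG^*)^3-\tfrac{11}4I,\qquad GR'G^*\tag{6}$$
have normalized traces $O(m^{-1/2})$ w.o.p. Each is invariant in law under conjugation by $U(d)$.

Condition on the eigenvalues of one of them, and compress it to a fixed subspace of dimension at most $s_0$. By (F2) and a net, the expected norm of the compression is $O(\sqrt{s_0/m})$. The sum of its $K$ largest singular values is an $O(\sqrt K)$-Lipschitz function of the conjugating matrix. This sum therefore exceeds $K\sqrt\delta$ with probability at most $e^{-cm\delta K}$.

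Block subspaces of dimension at most $s_0$ have a $1/m$-net of size $\exp(O(rs_0\log m))$, because each basis vector lies in one copy of $\mathbb C^r$. Moreover,
$$rs_0\log m=O(mk\,m^{-8a}\log m)=o(m\delta K).$$
This is where the factor $N$ is gained. A union bound gives the following property w.o.p.

**(T)** The compression of each matrix in (6) to $Y$ has at most $K$ singular values above $2\sqrt\delta$.

The exceptional events contribute superpolynomially little to every fixed moment of $G$. By Markov's inequality, w.o.p. the same is true under $\mathbb E'$.

**Step 3: Few directions of $S$ are close to the kernel of $G$.** Define
$$A_i=G_i^*(I-\Pi_{Y_i})G_i,\qquad A=\sum_iA_i,\qquad\bar A_i=\mathbb E'A_i,\qquad W=\sum_i\bar A_i-\tfrac12I.$$
By (D) and nets of size $e^{O(r+s_0)}$, we have $\|\bar A_i\|=O(\delta)$. For the same reason, $\|\Pi_SA_i\Pi_S\|=O(\delta)$ except with probability $e^{-\delta m}$.

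Put $q=2\lceil3/a\rceil$. Call a matrix $E$ *negligible* if $\|E\|=O(1)$ and $\operatorname{tr}|E|^{q/2}=O(K)$. This includes every matrix of norm $O(m^{-a/3})$. Sums of negligible matrices, and their products with bounded matrices, are negligible.

Since $A=G^*G-ZZ^*$, property (T) shows that
$$Z^*Z-\Pi_Y,\qquad Z^*AZ-\tfrac12\Pi_Y,\qquad Z^*A^2Z-\tfrac34\Pi_Y$$
are negligible. Hence so is $Z^*((A-\frac12I)^2-A)Z$.

Independence gives
$$\mathbb E'(A-\tfrac12I)^2=W^2+\sum_i(\mathbb E'A_i^2-\bar A_i^2).$$
Also $A_i^2\succeq(1-O(\sqrt\delta))A_i$ and $\bar A_i^2\preceq O(\delta)\bar A_i$. Therefore
$$W^2\preceq\mathbb E'\big[(A-\tfrac12I)^2-A\big]+O(\sqrt\delta)I.$$
Multiply by $Z^*$ and $Z$, and use convexity of the Schatten norm. We obtain
$$\operatorname{tr}|WZ|^q=O(K).\tag{7}$$

Now color the data clients independently and uniformly with $2q$ colors. Let $H^{(j)}$ be the sum of $G_i^*G_i-(r/m)I$ over color $j$, and put
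$$\mathcal T=\operatorname{tr}\big(H^{(1)}\cdots H^{(2q)}\big).$$
For each coloring, $\mathcal T$ is a centered Gaussian polynomial of bounded degree. The Poincaré inequality gives it variance $O(1)$, and hypercontractivity bounds all its fixed moments. Thus $|\mathbb E'\mathcal T|\le K$ w.o.p.

Apply (F3) to the coloring. Its variance condition holds because $\sum_i(\bar A_i-\frac rmI)^2\preceq O(\delta)I$. We obtain
$$\mathbb E'H^{(j)}=Z_jZ_j^*+W/(2q)+E_j,\qquad\|E_j\|\le m^{-a/3},$$
where $Z_j$ is the part of $Z$ with color $j$.

For $j\ne j'$, the matrix $Z_j^*Z_{j'}$ is a block of $Z^*Z-\Pi_Y$, so it is negligible. Together with (7), this yields
$$\mathbb E'H^{(2j-1)}\,\mathbb E'H^{(2j)}=W^2/(4q^2)+E_j',\qquad\|E_j'\|_q=O(K^{1/q}).$$
Put $x=\|W^2\|_q/(4q^2)$. Independence of the colors under $\mathbb E'$ and Hölder's inequality give
$$K\ge|\mathbb E'\mathcal T|\ge2x^q-\big(x+O(K^{1/q})\big)^q.$$
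Hence $\operatorname{tr}W^{2q}=O(K)$, so $\sum_i\bar A_i$ has $O(K)$ eigenvalues below $1/4$.

Apply (F3) to the matrices $\Pi_SA_i\Pi_S$, truncated at norm $O(\delta)$. It follows that the compression of $A$ to $S$ has $O(K)$ eigenvalues below $1/5$. Since $P\succeq G^*G/4\succeq A/4$, the matrix $X$ has $O(K)$ eigenvalues below $-0.9$.

**Step 4: Directions close to the row space come from revealed rows.** Let $S'=S+\operatorname{range}Z$. Its orthogonal complement has dimension $m''\ge0.9m$.

Take a net vector $y$ with $\operatorname{dist}(y,Y)\ge1/200$. The projection of $G^*y$ onto $S'^\perp$ is a sum of independent vectors, one per client. By (D) and (F4), it has Lebesgue density at most $(Cm)^{m''}$. So its norm is at most $3c_1$ with probability at most $(C'c_1^2)^{m''}$.

The net has at most $(3/c_1)^m$ points. For small $c_1$, a union bound shows that w.o.p. every $y$ satisfies
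$$\operatorname{dist}(G^*y,S)\le c_1\|y\|\quad\Longrightarrow\quad\operatorname{dist}(y,Y)\le\|y\|/100.$$

For $w\in S$, put $y_w=\Pi_Y(GG^*)^{-1}Gw$. If $\|w\|\le1$ and $\|(I-P)w\|$ is below a small constant, the implication gives
$$\|y_w\|\le4,\qquad\|w-G^*y_w\|\le0.1.\tag{8}$$

**Step 5: Conclusion.** Let $E_-$ be the span of the eigenvectors of $X$ with eigenvalue below $-0.9$. Suppose that $X\Theta X$ has more than $2\dim E_-+K$ singular values above $1-c$.

Then there is a subspace of dimension greater than $K$ whose unit vectors $w$ satisfy
$$\|X\Theta Xw\|\ge1-c,\qquad w\perp E_-,\qquad w':=\Theta Xw\perp E_-.$$
On $E_-^\perp$ we have $I-X\preceq10(I-X^2)$. Hence $\|(I-P)w\|^2$ and $\|(I-P)w'\|^2$ are at most $10c$, and $\|w'-R'w\|=O(\sqrt c)$.

For small $c$, applying (8) to $w$ and $w'$ gives $|y_{w'}^*GR'G^*y_w|\ge1/2$. Thus
$$\|\Pi_YGR'G^*y_w\|\ge1/8\ge\|y_w\|/32.$$
The map $w\mapsto y_w$ is linear and injective on this subspace. This contradicts (T). ∎

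## Appendix E: Proof of Lemma 5

**Step 1: Separating a low-rank factor.** Let $\Pi$ project away from the $O(K)$ right singular vectors of $X\Theta X$ with singular value above $1-c$. Put $X_0=X\Pi$.

For a unit vector $y$, let $y'=\Theta X\Pi y$ and $\beta=\|(I-\Pi)y'\|$. Then
$$\|X\Pi y'\|\le\min\{1-c+\beta,\ \sqrt{1-\beta^2}\}.$$
Hence $\|(X_0\Theta)^2\|\le1-c^2/8$.

Let $\mathcal K$ be the matrix that multiplies $\zeta$ in (2), with $X_0$ in place of $X_g$. There is a constant $c_2>0$ such that $\|(\zeta\mathcal K)^2\|\le1-c_2$ on the complex region $|\zeta|\le1+c_2$, $|t|,|u|\le c_2$. On this region, $(I+\zeta\mathcal K)^{-1}$ is bounded. The function $F=\log\det(I+\zeta\mathcal K)$ is holomorphic, with $|F|=O(s)$, where $s=\dim S=o(d)$.

Take $g=I+\tau bw^*$ with $|\tau|\le1/2$. Then $X_g-X_0$ has bounded norm and rank $O(K)$. So the determinant in (2) equals $e^F$ times a holomorphic factor of modulus at most $e^{O(K)}$.

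**Step 2: Shifting the contour.** Define
$$\mathcal A(\zeta,t,u)=d\log(1-t^2)-(d-s/2+1)\log(1+u^2)+F.$$
On a small fixed polydisc $|t|,|u|\le2c_3$, the Hessian of $\mathcal A/d$ in $(t,u)$ is within $1/2$ of $-2I$. Its gradient at the origin is $O(s/d)$.

The contraction principle gives a critical point of size $O(s/d)$, holomorphic in $\zeta$. The critical value $\sigma(\zeta)$ is holomorphic on $|\zeta|\le1+c_2$, with $\sigma(0)=0$ and $|\sigma|=O(s)$.

In (2), translate the square $[-c_3,c_3]^2$ so that it is centered at the critical point. On the translated square, $\operatorname{Re}\mathcal A\le\operatorname{Re}\sigma$. On the connecting pieces, $\operatorname{Re}\mathcal A\le-\Omega(d)$.

Outside the original square, the determinant is at most $(C(1+|u|)/(1-t^2))^s$. That region therefore also contributes $e^{-\Omega(d)}$. The normalizing constants are polynomial in $m$. Since $|\sigma|=o(d)$, we conclude that
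$$|Q_g(\zeta)|\le\exp\big(\operatorname{Re}\sigma(\zeta)+CK\big),\qquad|\zeta|\le1+c_2.\tag{9}$$

**Step 3: Bounding the critical value.** The function $H=Q_Ie^{-\sigma}$ satisfies $H(0)=1$ and $|H|\le e^{CK}$. By Jensen's formula, $\log|H|$ has nonnegative mean on the unit circle.

On that circle, $\log|Q_I|\le2\log^2m\le K$. Therefore
$$(\operatorname{Re}\sigma)_+\le K+(CK-\log|H|),$$
and the right side has mean $O(K)$. Since $\operatorname{Re}\sigma$ has mean zero, $|\operatorname{Re}\sigma|$ also has mean $O(K)$.

The Taylor coefficients of $\sigma$ consequently satisfy
$$|\sigma_l|=O\big(\min\{K,\ s(1+c_2)^{-l}\}\big).$$
Summing them gives $|\sigma|=O(K\log m)$ on the circle $|\zeta|=1+1/\log m$.

By (9), the coefficient of $\zeta^k$ in $Q_g$ has modulus at most
$$\exp\big(O(K\log m)-k/(2\log m)\big).$$
By Lemma 2(c), the derivative of this coefficient at $\tau=0$ is $\langle w^*\nabla\psi_k\,b\rangle$. Cauchy's estimate in $\tau$, together with $K=O(km^{-5a})$, completes the proof. ∎
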